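\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{define}{Definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{A Short Proof of the Structural Target Controllability
Criterion for Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the \emph{structural target controllability} of linear
time-invariant systems whose state matrix is symmetric and whose weights are
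otherwise free. Li, Chen, Pequito, Pappas and Preciado showed that this property
holds exactly when the targets are reachable from the inputs and satisfy Hall's
condition. We give a short, self-contained proof of their theorem in full
generality. First, differentiating one quadratic identity shows that Hall's
condition makes the target rows of the system matrices generically independent.
Next, a dimension count shows that, after almost any rescaling of the nodes,
every uncontrollable eigenvector with a nonzero eigenvalue vanishes on the
reachable nodes. The criterion then follows from the spectral theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a large networked system, one often knows which nodes interact without knowing
how strongly. Kalman's rank test cannot be evaluated from such information. One
can still ask whether the test is passed for some choice of weights, and hence
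for almost every choice. The answer depends only on the graph of the network.

This is the question of \emph{structural controllability}. For independent
weights, it was settled by Lin~\cite{lin} for one input, and
in~\cite{shields,hosoe} for several inputs. An undirected network falls outside
these results, because the two directions of a link carry the same weight.
Controllability of the full state under this constraint was studied by Menara,
Bassett and Pasqualetti~\cite{menara} using spanning cacti, and by Mousavi, Haeri
and Mesbahi~\cite{mousavi} using generalized zero forcing sets.

Often only some of the states, called \emph{targets}, have to be
steered~\cite{gao}. For independent weights, graph-theoretic criteria have been
given under additional hypotheses, such as diagonalizability
conditions~\cite{montanari,zhang}; see~\cite{peruzzo} for a review. For
undirected networks, Li, Chen, Pequito, Pappas and Preciado~\cite{li18,li21}
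found a complete answer: each target must be reachable from an input, and each
set of targets must have at least as many in-neighbours as elements. Theirs is
the only proof of this theorem that we know, and our comparisons refer to the
version in~\cite{li18}. That proof computes a generic rank by a case analysis of
determinants. It then shows that the nonzero eigenvalues are generically simple,
using cycle covers, the Hoffman--Wielandt inequality and a resultant. Finally, it
describes the uncontrollable nonzero modes through an adjugate matrix and a
second resultant, whose nonvanishing is left to an adaptation of an argument
in~\cite{hosoe}.

In this paper, we prove the same theorem from two short lemmas. The first
replaces the analysis of determinants by one differentiation. The second replaces
the entire treatment of nonzero modes by one observation: if a weight is attached
to each node, then the eigenvector equation can be solved for these weights, and
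an uncontrollable eigenvector has too few degrees of freedom to produce a typical
choice of them. Multiplicities of eigenvalues play no role. We need no cycle
covers, cacti, resultants or perturbation bounds, and we use no earlier theorem
on structural controllability.

Several ideas are borrowed. The separation of zero from nonzero modes
follows~\cite{hosoe,li18}, and our last step, an expansion in eigenvectors, is a
variant of the last step in~\cite{li18}. The differentiation is the classical
computation of the first variation of an eigenvalue, known as the
Hellmann--Feynman formula. Sard-type arguments are a standard route to generic
properties of eigenfunctions~\cite{uhlenbeck}. Diagonal scaling was used to place
eigenvalues in~\cite{ballantine}. The closest statements to our second lemma that
we know concern connected graphs: controllability of a Laplacian multiplied by a
generic diagonal matrix~\cite[Cor.~2]{zhao}, and full support of the eigenvectors
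of a Schr\"odinger operator with a generic potential~\cite[Prop.~3.6]{jaming}.

Section~\ref{sec:prelim} fixes notation and recalls two textbook facts.
Section~\ref{sec:problem} states the problem, and Section~\ref{sec:main} states
the results. Section~\ref{sec:example} works through an example, and
Section~\ref{sec:con} concludes. The Appendix contains the proofs.

\section{Notation and Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$, and $e_i$ for the $i$-th standard basis vector. The
\emph{support} of a vector $v$ is $\supp v=\{i: v_i\neq0\}$. The terms
\emph{null} and \emph{almost every} refer to Lebesgue measure. Recall that the
zero set of a nonzero real polynomial is null.

Each entry of a \emph{structured matrix} $\bar M\in\{0,\star\}^{n\times m}$ is
either zero or a free parameter, marked $\star$, and different entries carry
different parameters. A \emph{symmetrically structured} matrix is defined in the
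same way, except that it is square and its $(i,j)$ and $(j,i)$ entries coincide.
Diagonal $\star$-entries are allowed. A \emph{numerical realization} is obtained
by giving each parameter a real value.

In a digraph, $\cN(\mathcal V)$ denotes the set of \emph{in-neighbours} of a
vertex set $\mathcal V$, i.e., the tails of the edges whose heads lie in
$\mathcal V$. It may intersect $\mathcal V$.

\begin{prop}[Hall's theorem~\cite{hall}]\label{hall}
Suppose that, for every $r$, any $r$ rows of an array of zeros and stars have
stars in at least $r$ columns altogether. Then one can select a star in each row
so that no two lie in the same column.
\end{prop}

\begin{prop}[{\cite[Ch.~6]{lee}}]\label{null}
Let $\Omega$ be an open subset of a real vector space of dimension $d<q$, and let
$F:\Omega\to\R^q$ be smooth. Then $F(\Omega)$ is null.
\end{prop}

Proposition~\ref{null} is elementary. The set $\Omega$ is a countable union of
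compact cubes, on each of which $F$ is Lipschitz. Cutting such a cube into $N^d$
equal cubes shows that its image has measure $O(N^{d-q})$, which tends to zero.

\section{Problem Statements}\label{sec:problem}
The systems under study have the form
\begin{equation}
\dot x=Ax+Bu,\qquad A=A^\top,
\end{equation}
with $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. Their controllability matrix
is $Q(A,B)=[B,AB,\dots,A^{n-1}B]$. An \emph{uncontrollable mode} of $(A,B)$ is a
pair $(\lambda,v)$, with $\lambda\in\R$ and $0\ne v\in\R^n$, such that
$Av=\lambda v$ and $B^\top v=0$.

A \emph{structural pair} $(\bar A,\bar B)$ consists of a symmetrically structured
$n\times n$ matrix $\bar A$ and a structured $n\times m$ matrix $\bar B$ with no
parameter in common. Its \emph{system digraph} $\cD(\bar A,\bar B)$ has state
vertices $x_1,\dots,x_n$ and input vertices $u_1,\dots,u_m$. It has an edge from
$x_j$ to $x_i$ when $[\bar A]_{ij}\ne0$, and from $u_j$ to $x_i$ when
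$[\bar B]_{ij}\neq0$. The same rule defines $\cD(A,B)$ for a numerical pair. A
state vertex is \emph{input-reachable} if a directed path leads to it from an
input vertex. For $\cS\subseteq[n]$, we put $\cX_\cS=\{x_i:i\in\cS\}$.

\begin{define}[Structural Target Controllability]
For a target set $\cT\subseteq[n]$, let $C_\cT$ be the matrix with rows
$e_i^\top$, $i\in\cT$. A pair $(A,B)$ is target controllable with respect to
$\cT$ if $\rank C_\cT Q(A,B)=|\cT|$. A structural pair is structurally target
controllable with respect to $\cT$ if one of its numerical realizations has this
property. When $\cT=[n]$, it is called structurally controllable.
\end{define}

The problem solved in~\cite{li18}, to which we return, is the following.

\begin{problem}
Characterize, in terms of $\cD(\bar A,\bar B)$, the sets $\cT$ with respect to
which a structural pair $(\bar A,\bar B)$ is structurally target controllable.
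\end{problem}

\section{Main Results}\label{sec:main}
We begin with two generic properties. Lemma~\ref{rank} takes care of the
eigenvalue zero, and Lemma~\ref{scale} takes care of all the others. We then
state the two criteria of~\cite{li18}, Theorems~\ref{full} and~\ref{target},
which follow from them.

\subsection{Generic Properties}
The first lemma corresponds to~\cite[Cor.~1]{li18}. The idea of our proof is that
a linear dependence which holds identically in the parameters cannot involve both
ends of a link. The rows it does involve therefore share no parameter, and the
symmetry constraint disappears.

\begin{lem}\label{rank}
Let $(\bar A,\bar B)$ be a structural pair, and let $\cT\subseteq[n]$ satisfy
$|\cN(\cX_\cS)|\ge|\cS|$ in $\cD(\bar A,\bar B)$ for all $\cS\subseteq\cT$. Then
$\rank C_\cT[A,B]=|\cT|$ for almost every numerical realization $(A,B)$.
\end{lem}

For the nonzero modes, we fix a numerical pair $(A,B)$ and vary one weight per
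node. Given $z\in(0,\infty)^n$, set
\begin{equation}\label{scaling}
\begin{gathered}
D_z=\diag(z_1^{-1/2},\dots,z_n^{-1/2}),\\
A_z=D_zAD_z,\qquad B_z=D_zB.
\end{gathered}
\end{equation}
This operation preserves symmetry and the positions of the zero entries.

\begin{lem}\label{scale}
Let $A\in\R^{n\times n}$ be symmetric, and let $B\in\R^{n\times m}$. For almost
every $z\in(0,\infty)^n$, each uncontrollable mode $(\lambda,v)$ of $(A_z,B_z)$
with $\lambda\neq0$ has $v_i=0$ at every input-reachable vertex $x_i$ of
$\cD(A,B)$.
\end{lem}

\subsection{Structural Controllability}
If Hall's condition holds for all states, Lemma~\ref{rank} excludes
uncontrollable modes with $\lambda=0$. If all states are input-reachable,
Lemma~\ref{scale} excludes the rest. This leads to the criterion for the full
state.

\begin{thm}[{\cite[Thm.~1]{li18}}]\label{full}
A structural pair $(\bar A,\bar B)$, with $\bar A$ symmetrically structured, is
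structurally controllable if and only if, in $\cD(\bar A,\bar B)$,
\begin{enumerate}
\item every state vertex is input-reachable, and
\item $|\cN(\cX_\cS)|\ge|\cS|$ for every $\cS\subseteq[n]$.
\end{enumerate}
\end{thm}

\subsection{Structural Target Controllability}
Neither lemma needs its hypotheses to hold on the whole network. An arbitrary
target set is therefore handled by the same argument, and unreachable vertices
need no separate treatment.

\begin{thm}[{\cite[Thm.~2]{li18}}]\label{target}
A structural pair $(\bar A,\bar B)$, with $\bar A$ symmetrically structured, is
structurally target controllable with respect to $\cT\subseteq[n]$ if and only
if, in $\cD(\bar A,\bar B)$,
\begin{enumerate}
\item every vertex of $\cX_\cT$ is input-reachable, and
\item $|\cN(\cX_\cS)|\ge|\cS|$ for every $\cS\subseteq\cT$.
\end{enumerate}
\end{thm}

The minors of $C_\cT Q(A,B)$ are polynomials in the parameters. Hence, under
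Conditions 1) and 2), almost every realization is target controllable.

\begin{remark}
The proof also applies to prescribed link weights. If $A=A^\top$, the targets are
input-reachable in $\cD(A,B)$, and $\rank C_\cT[A,B]=|\cT|$, then it shows that
$(A_z,B_z)$ is target controllable for almost every $z\in(0,\infty)^n$.
\end{remark}

\section{Illustrative Example}\label{sec:example}
We follow the construction on a network with five states and one input. It is the
triangle of~\cite[Ex.~1]{brain} with two leaves attached to the driven vertex.
With unit weights,
\[
A=\left[\begin{smallmatrix}
0&1&1&1&1\\1&0&1&0&0\\1&1&0&0&0\\1&0&0&0&0\\1&0&0&0&0
\end{smallmatrix}\right],\qquad B=e_1 .
\]
Since $\cN(\{x_4,x_5\})=\{x_1\}$, no choice of weights makes the full state
controllable. The set $\cT=\{2,3,4\}$ satisfies both conditions of
Theorem~\ref{target}, and rows $2,3,4$ of $[A,B]$ are already independent.
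Nevertheless, $(A,B)$ is not target controllable, because the uncontrollable mode
$(-1,e_2-e_3)$ is supported on the targets.

For the support $\cS=\{2,3\}$, the space $L_\cS$ in the proof of
Lemma~\ref{scale} consists of the vectors $t(e_2-e_3)$, and the map~\eqref{map}
sends such a vector to $(-1/t,-1/t)$. Thus a mode with this support and a nonzero
eigenvalue can remain uncontrollable only if $z_2=z_3$. Taking
$z=(1,1,\tfrac14,1,1)$ gives
\[
C_\cT[A_zB_z,\,A_z^2B_z,\,A_z^3B_z]=
\left[\begin{smallmatrix}1&4&11\\2&2&22\\1&0&7\end{smallmatrix}\right].
\]
The determinant is $24$, so the rescaled pair is target controllable.

\section{Conclusions}\label{sec:con}
We have given a short proof of the criterion of Li, Chen, Pequito, Pappas and
Preciado for structural target controllability of undirected networks. Each of
its two conditions is used once. Hall's condition lets us choose link weights
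that make the target rows independent. Reachability then lets us choose node
weights that keep the uncontrollable nonzero modes away from the targets.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Proof of Lemma~\ref{rank}}
\begin{proof}
Regard the parameters as indeterminates $p$, and $A,B$ as matrices over $\R[p]$.
It suffices to show that the rows of $[A,B]$ indexed by $\cT$ are independent
over the field $\R(p)$, since one of their maximal minors is then a nonzero
polynomial.

Suppose they are dependent. Clearing denominators gives a nonzero vector
$v\in\R[p]^n$ with $\cS:=\supp v\subseteq\cT$ and $v^\top[A,B]=0$. By symmetry,
$Av=0$. Assume that $[\bar A]_{ij}=\star$ for some $i,j\in\cS$ with $i\neq j$,
and let $\partial$ be the derivative with respect to this parameter.
Differentiating $v^\top Av=0$ yields
\begin{equation}
0=2(\partial v)^\top Av+v^\top(\partial A)v=2v_iv_j .
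\end{equation}
This is impossible, as $v_i$ and $v_j$ are nonzero polynomials.

A parameter can occur twice in $[A,B]$ only at positions $(i,j)$ and $(j,i)$ of
$A$ with $i\ne j$. Hence no parameter occurs twice in the rows indexed by $\cS$.
By Proposition~\ref{hall}, we can select a $\star$-entry in each of these rows,
all in different columns. Setting the selected parameters to $1$ and the others
to $0$ turns these rows into distinct standard basis vectors. They therefore have
a nonzero maximal minor in $\R[p]$, which contradicts $v^\top[A,B]=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{scale}}
\begin{proof}
Fix $\cS\subseteq[n]$ such that $\cX_\cS$ contains an input-reachable vertex, and
fix $s\in\cS$. There are finitely many such sets. It is thus enough to show that,
for almost every $z$, the pair $(A_z,B_z)$ has no uncontrollable mode
$(\lambda,v)$ with $\lambda\ne0$ and $\supp v=\cS$. Consider the linear space
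\[
L_\cS=\{w\in\R^n: B^\top w=0,\ w_j=(Aw)_j=0\ \ \forall j\notin\cS\}.
\]
A path from an input first enters $\cX_\cS$ at some vertex $x_i$. Then either
$[B]_{ij}\ne0$ for some $j$, or $[A]_{ji}=[A]_{ij}\neq0$ for some $j\notin\cS$.
In both cases $e_i\notin L_\cS$, so $\dim L_\cS<|\cS|$. On the open subset of
$L_\cS$ where $\supp w=\cS$, define the smooth map
\begin{equation}\label{map}
F(w)=\left(\frac{(Aw)_j}{w_sw_j}\right)_{j\in\cS}\in\R^{|\cS|}.
\end{equation}
This map does not depend on $z$, and its image is null by Proposition~\ref{null}.

Now let $(\lambda,v)$ be an uncontrollable mode of $(A_z,B_z)$ with
$\lambda\neq0$ and $\supp v=\cS$. By~\eqref{scaling}, the vector $w=D_zv$ has
support $\cS$ and satisfies
\begin{equation}\label{eig}
B^\top w=0,\qquad (Aw)_j=\lambda z_jw_j\quad\text{for all }j\in[n].
\end{equation}
In particular, $w\in L_\cS$. Since $\lambda\ne0$, we may multiply $w$ by a
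nonzero constant so that $w_s=\lambda$. Then~\eqref{eig} gives
$(z_j)_{j\in\cS}=F(w)$. Thus $z$ lies in the product of the image of $F$ with
$\R^{n-|\cS|}$, which is a null subset of $\R^n$.
\end{proof}

\subsection{Proof of Theorems~\ref{full} and~\ref{target}}
Theorem~\ref{full} is the case $\cT=[n]$ of Theorem~\ref{target}.

\begin{proof}[Proof of Theorem~\ref{target}]
For necessity, let $(A,B)$ be any realization. If a target $x_i$ is not
input-reachable, then row $i$ of $A^rB$ is zero for every $r\geq0$. If
$|\cN(\cX_\cS)|<|\cS|$ for some $\cS\subseteq\cT$, then the rows of $[A,B]$
indexed by $\cS$ have fewer than $|\cS|$ nonzero columns. Some $y\ne0$ supported
in $\cS$ then satisfies $y^\top[A,B]=0$, and hence $y^\top Q(A,B)=0$. In either
case, $\rank C_\cT Q(A,B)<|\cT|$.

For sufficiency, use Condition 2) and Lemma~\ref{rank} to choose a realization
$(A,B)$ with all parameters nonzero and $\rank C_\cT[A,B]=|\cT|$. Then
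$\cD(A,B)=\cD(\bar A,\bar B)$. Choose $z$ as in Lemma~\ref{scale}. The pair
$(A_z,B_z)$ is again a realization. Since~\eqref{scaling} only multiplies rows
and columns by nonzero numbers,
\begin{equation}\label{rows}
\rank C_\cT[A_z,B_z]=|\cT|.
\end{equation}

Let $K=\{y\in\R^n:y^\top Q(A_z,B_z)=0\}$. We must show that any $y\in K$ with
$\supp y\subseteq\cT$ is zero. By symmetry and the Cayley--Hamilton theorem, $K$
is invariant under $A_z$, so it has an orthonormal basis of eigenvectors of
$A_z$. As $B_z^\top$ vanishes on $K$, each basis vector gives an uncontrollable
mode. By Condition 1) and Lemma~\ref{scale}, those with a nonzero eigenvalue
vanish on $\cT$, and so are orthogonal to $y$. Hence $y$ is a combination of
basis vectors with eigenvalue zero. Therefore $y^\top[A_z,B_z]=0$,
and~\eqref{rows} gives $y=0$.
\end{proof}

\end{document}
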